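# Sharp Limits on Certifying the Marginal Transfer Reward in Lifelong Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian bounds of Flynn, Reeb, Kandemir and Peters for lifelong multi-armed bandits contain a term $c_n$ that cannot be evaluated from data. They leave its replacement open. We determine how tight any computable bound on their target, the marginal transfer reward, can be under their assumptions. Averaged logarithmically over the first $N$ tasks, the best worst-case gap is $(2+o(1))\ln\ln N/\ln N$ times the total improvement in that reward. Relative accuracy $\varepsilon$ therefore takes $(1/\varepsilon)^{(2+o(1))/\varepsilon}$ tasks. We also prove that a single learner and environment can force a non-increasing gap $\varepsilon_n$ at all large $n$ if and only if $\sum_n\varepsilon_n/(n\ln\ln n)<\infty$. The impossibility results hold with binary rewards, a fully known learner and an environment with one unknown parameter. A new PAC-Bayesian bound attains both limits.

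## 1 Introduction

A lifelong learning system meets tasks one after another and tries to become better at solving them [19]. In Baxter's model [2], the tasks are drawn independently from an unknown environment, and the system learns an inductive bias for future tasks. PAC-Bayesian analysis represents this bias by a prior and gives data-dependent guarantees on its performance [1, 13]. Flynn et al. [8] extended the analysis to tasks that are multi-armed bandit problems.

For example, each task could be a student for whom a tutoring system selects a few exercises. The way the system treats a new student depends on the students it has already met. A school that considers installing a fresh copy wants to know how well that copy will do after $n$ students, on average over the students it might meet. The only evidence is the record of one existing installation.

The *marginal transfer reward* of [8] is an average of this kind, taken over training histories that did not occur. Its PAC-Bayesian bounds contain a term $c_n$ that measures how atypical the observed history is. This term is unknown. It is set to zero in the experiments of [8], whose conclusion proposes replacing it as future work.

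In this work, we find out how good a replacement can be. We call a computable high-probability lower bound on the marginal transfer reward a *certificate*. One run of a learning algorithm is known to say little about its expected performance at one given sample size [10, 11]. However, [8] assumes that expected performance never decreases. A bounded increasing sequence cannot change much at every scale, so the assumption should make certification possible at most sample sizes.

It does, but slowly. An improvement of size $\varepsilon$ made at task $t$ can be cancelled by a change of order $\varepsilon/\sqrt t$ in the environment. That change stays undetectable until about task $t/\varepsilon^2$. There is room for $1/\varepsilon$ such improvements in succession, which suggests that $\varepsilon^{-2/\varepsilon}$ tasks are needed. The main obstacle to a proof is that one learner must remain monotone in all the changed environments, although its later steps are increasingly sensitive to the change.

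We make three contributions.

1. We construct a learner for which every certificate has relative gap at least $\varepsilon$ at every $n$ between $\varepsilon^{-2}$ and $\varepsilon^{-(2-o(1))/\varepsilon}$ (Theorem 2).
2. We show that any non-increasing gap sequence with $\sum_n\varepsilon_n/(n\ln\ln n)<\infty$ can be forced, even when the true $c_n$ is zero for all $n$ (Theorem 3).
3. We give a computable PAC-Bayesian bound that matches both results, including the constant 2 (Theorems 4 and 5, Corollary 1).

## 2 PAC-Bayesian Bounds

We first recall the setting of [8]. There are $K\ge2$ actions and each task lasts $m\ge2$ rounds. A task $T$ assigns a reward distribution on $[0,1]$ to each action. We write $R_T(Q)$ for the mean reward of an action drawn from $Q$. The tasks $T_1,T_2,\dots$ are i.i.d. from an environment $\mathcal T$.

Task $i$ is played with a policy $\pi_i$. This produces a data set $D_i=((a_{ij},r_{ij}))_{j=1}^m$ with $a_{ij}\sim\pi_i(\cdot\mid D_i^{:j-1})$, where $D_i^{:j}$ denotes the first $j$ pairs. A *behaviour rule* $B$ selects $\pi_i$ from $D_1,\dots,D_{i-1}$ and possibly a random seed. The rule has *floor* $b$ if its policies always give each action probability at least $b$. The $\epsilon$-soft algorithms of [8] have floor $\epsilon/K$.

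A base learner $A$ maps a data set and a prior $P$ over actions to a posterior over actions. The hyperprior $\mathcal P$ and the hyperposterior $\mathcal Q$ are distributions over priors, and $\mathcal P$ is fixed in advance. Define

$$
F_i(P)=\frac1m\sum_{j=1}^mR_{T_i}\big(A(D_i^{:j-1},P)\big),\qquad
\mathcal R_n(\mathcal Q)=\mathbb E_{P\sim\mathcal Q}\,\mathbb E[F_{n+1}(P)].
$$

The inner expectation is over all tasks, data sets and seeds. The quantity $\mathcal R_n(\mathcal Q)$ is the marginal transfer reward after $n$ tasks. Define also

$$
\Delta_i(P)=\mathbb E[F_i(P)\mid D_1,\dots,D_{i-1}]-\mathbb E[F_i(P)],\qquad c_n=\sup_P\frac1n\sum_{i=1}^n\Delta_i(P).
$$

**Theorem 1** ([8, Theorem 2]). *Suppose that the rule has floor $b>0$ and that condition (1) below holds. Let $\lambda_1>0$ and $0<\lambda_2\le mb$. With probability at least $1-\delta$, for all $\mathcal Q$,*

$$
\begin{aligned}
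\mathcal R_n(\mathcal Q)\ge{}&\widehat{\mathcal R}(\mathcal Q)-c_n-\Big(\frac1{\lambda_1}+\frac1{n\lambda_2}\Big)D_{\rm KL}(\mathcal Q\|\mathcal P)
-\frac{1}{nm\lambda_2}\mathbb E_{P\sim\mathcal Q}\sum_{i=1}^n\sum_{j=1}^mD_{\rm KL}\big(A(D_i^{:j-1},P)\|P\big)\\
&-\frac{\lambda_1}{8n}-\frac{(e-2)\lambda_2}{bm}-\frac{\ln(2/\delta)}{\lambda_1}-\frac{\ln(2m/\delta)}{n\lambda_2},
\end{aligned}
$$

*where $\widehat{\mathcal R}(\mathcal Q)$ is the importance-weighted estimate of $\frac1n\sum_{i\le n}\mathbb E_{P\sim\mathcal Q}F_i(P)$ defined in [8].*

If $c_n$ is ignored, suitable $\lambda_1$ and $\lambda_2$ make the penalty of order $n^{-1/2}+m^{-1/2}$. A second bound in [8] clips the importance weights and needs no floor. It contains the same term $c_n$.

## 3 Limits of Certificates for Lifelong Multi-Armed Bandits

### 3.1 Problem Setup

Fix $\delta\in(0,1/2)$. A *certificate* is a sequence of random functions $\mathcal Q\mapsto L_n(\mathcal Q)$. The function $L_n$ is computed from $D_1,\dots,D_n$, the policies $\pi_1,\dots,\pi_{n+1}$ and independent randomness. It may use complete knowledge of $A$, $B$ and $\mathcal P$, and unlimited computation. The certificate is *valid in $\mathcal T$* if, for every $n$,

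$$
\Pr\big(L_n(\mathcal Q)\le\mathcal R_n(\mathcal Q)\text{ for all }\mathcal Q\big)\ge1-\delta .
$$

Every computable version of Theorem 1 is a certificate, whatever reward estimator or complexity penalty it uses.

The *gap* is $\mathcal R_n(\mathcal Q)-L_n(\mathcal Q)$. We summarise it by its median, truncated at zero:

$$
g_n(\mathcal Q)=\inf\big\{g\ge0:\Pr\big(\mathcal R_n(\mathcal Q)-L_n(\mathcal Q)\le g\big)\ge\tfrac12\big\}.
$$

### 3.2 Assumptions

Two assumptions on the rule and the environment are made in [8]. The first is monotonicity:

$$
i\mapsto\mathbb E\big[R_{T_i}(A(D_i^{:j},P))\big]\text{ is non-decreasing, for every }P\text{ and }1\le j\le m. \tag{1}
$$

It implies that $\mathcal R_n(\mathcal Q)$ is non-decreasing in $n$. We call $\Gamma(\mathcal Q)=\lim_n\mathcal R_n(\mathcal Q)-\mathcal R_0(\mathcal Q)\in[0,1]$ the *total improvement*.

The second assumption says that the influence of the history fades. We use a strong form of it, which only strengthens our impossibility results:

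$$
\sup_P|\Delta_i(P)|\to0\quad\text{almost surely.} \tag{2}
$$

We call a certificate for $B$ *valid* if it is valid in every environment in which $B$ satisfies (1) and (2).

### 3.3 Main Results

Throughout this subsection, $0\le b<1/K$ and $A$ is the base learner used in [8]:

$$
A(D,P)(a)\propto P(a)\,e^{\eta\bar r_a(D)},\qquad\eta=\sqrt m/K. \tag{3}
$$

Here $\bar r_a(D)$ is the average observed reward of action $a$. We take it to be 0 if $a$ has not been played.

We start with three auxiliary lemmas. The first reduces the design of a rule to the design of a sequence of numbers.

Let $T^\star$ be the task in which action 1 always pays 1 and all other actions pay 0. Call a task *flat* if all its actions have the same mean. Two examples are $T^0$ and $T^1$, in which every action pays 0 and 1 respectively. Call an environment *simple* if it gives probability $1/2$ to $T^\star$ and probability $1/2$ to flat tasks. Let $f(\mathcal T)=\mathbb E[\mathbb I\{T\text{ is flat}\}\cdot(\text{mean reward of }T)]$.

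A policy has *level* $x\in[0,1]$ if it plays action 1 with probability $b+(1-Kb)x$ in the first round, and with probability $1/K$ in each later round whatever it has observed. Unless stated otherwise, it divides the remaining probability evenly. It then has floor $b$ and is uniform after the first round. A *level rule* plays task $n+1$ at level $x_n$, where $x_n$ is a function of $D_1,\dots,D_n$.

For a prior $P$ and $j\ge1$, put

$$
P^+=\frac{P(1)e^\eta}{P(1)e^\eta+1-P(1)},\qquad
W_j(P)=\frac{1-Kb}2\Big(1-\frac1K\Big)^{j-1}\big(P^+-P(1)\big).
$$

Let $W(P)=\frac1m\sum_{j=1}^{m-1}W_j(P)$ and $W(\mathcal Q)=\mathbb E_{P\sim\mathcal Q}W(P)$. Then $0\le W(\mathcal Q)\le1$, and $W(\mathcal Q)>0$ for every distribution over softmax priors.

**Lemma 1.** *For a level rule in a simple environment,*

$$
\mathcal R_n(\mathcal Q)=C(\mathcal Q)+f(\mathcal T)+W(\mathcal Q)\,\mathbb E[x_n],
$$

*where $C(\mathcal Q)$ does not depend on $n$, the rule or the environment. Condition (1) holds if $\mathbb E[x_n]$ is non-decreasing, and then $\Gamma(\mathcal Q)\le W(\mathcal Q)$. Condition (2) holds if $x_n$ converges almost surely to a constant.*

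*Proof.* On a flat task, all posteriors have the same reward. On $T^\star$, the posterior has reward $P^+$ if action 1 has been played and $P(1)$ otherwise. At level $x$, action 1 is played within the first $j\ge1$ rounds with probability

$$
1-\big(1-b-(1-Kb)x\big)(1-1/K)^{j-1}.
$$

Given the earlier tasks, the expected reward of $A(D_{n+1}^{:j},P)$ is therefore $C_j(P)+f(\mathcal T)+W_j(P)x_n$ for a constant $C_j(P)$. The same holds for $j=0$ with $W_0=0$. Averaging over $0\le j<m$ gives the formula. The claims about (1) follow from $W_j\ge0$ and $x_n\in[0,1]$. The claim about (2) follows from $\Delta_{n+1}(P)=W(P)(x_n-\mathbb E x_n)$ and bounded convergence. ∎

The second lemma is Le Cam's two-point argument [20].

**Lemma 2.** *Let $L$ be valid in $\mathcal T'$, and let $\mathcal R'_n$ be the marginal transfer reward in $\mathcal T'$. In $\mathcal T$, with probability at least $1-\delta-\mathrm{TV}(\mathcal T^{\otimes n},\mathcal T'^{\otimes n})$, every $\mathcal Q$ has gap at least $\mathcal R_n(\mathcal Q)-\mathcal R_n'(\mathcal Q)$.*

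*Proof.* The event that $L_n(\mathcal Q)\le\mathcal R_n'(\mathcal Q)$ for all $\mathcal Q$ has probability at least $1-\delta$ in $\mathcal T'$. Its conditional probability given $T_1,\dots,T_n$ does not depend on the environment. ∎

The third lemma is a standard estimate for majority votes. It is proved in the appendix.

**Lemma 3.** *Let $t$ be odd, let $S_t$ be a sum of $t$ i.i.d. signs with mean $\mu$, and let $\phi_t(\mu)=\mathbb E[\operatorname{sign}S_t]$. Then $\phi_t$ is continuous, odd and increasing, and $|\phi_t(\mu)|\le\sqrt t|\mu|$. If $\sqrt t|\mu|\le1$, then $|\phi_t(\mu)|\ge\sqrt t|\mu|/3$.*

For $|\mu|\le1/K$, define the simple environment $\mathcal T_\mu$ by

$$
\mathcal T_\mu(T^\star)=\tfrac12,\qquad\mathcal T_\mu(T^1)=\tfrac12\big(1-\tfrac1K+\mu\big),\qquad\mathcal T_\mu(T^0)=\tfrac12\big(\tfrac1K-\mu\big).
$$

The second action of each task is uniform. Hence the observed signs $Z_i=2r_{i2}-1$ are i.i.d. with mean $\mu$. Write $S_t=Z_1+\dots+Z_t$. We have

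$$
D_{\rm KL}(\mathcal T_\mu\|\mathcal T_0)\le\chi^2(\mathcal T_\mu\|\mathcal T_0)=\frac{K^2\mu^2}{2(K-1)}\le K\mu^2 .
$$

Pinsker's inequality and the definition of $f$ give

$$
\mathrm{TV}(\mathcal T_0^{\otimes n},\mathcal T_\mu^{\otimes n})\le\sqrt{Kn}\,|\mu|,\qquad f(\mathcal T_\mu)-f(\mathcal T_0)=\mu/2. \tag{4}
$$

We can now state the first main result.

**Theorem 2.** *Let $0<\gamma\le1/20$, and let $\varepsilon>0$ be sufficiently small in terms of $\gamma$ and $K$. There is a rule with floor $b$ that satisfies (1), (2) and $\Gamma\le W$ in $\mathcal T_0$ and has the following property. For every valid certificate and every $n$ with*

$$
\varepsilon^{-2}\le n\le\varepsilon^{-(2-13\gamma)/\varepsilon},
$$

*with probability at least $1-\delta-\gamma$ in $\mathcal T_0$,*

$$
\mathcal R_n(\mathcal Q)-L_n(\mathcal Q)\ge\varepsilon\,W(\mathcal Q)\qquad\text{for all }\mathcal Q\text{ with }W(\mathcal Q)\ge\sqrt\varepsilon .
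$$

*Proof.* Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\gamma$ and $K$.

*The rule.* Set

$$
\zeta=\gamma\varepsilon,\qquad h=\varepsilon+2\zeta,\qquad H=\lfloor(1-6\gamma)/\varepsilon\rfloor .
$$

Let $\Lambda$ be the largest odd integer not exceeding $\gamma^4/(9Kh^2)$. Then $\Lambda=\Theta(\varepsilon^{-2})$ and $\varepsilon^{-(2-\gamma)}\le\Lambda\le\varepsilon^{-2}$. Let $t_u=\Lambda^u$, and for $u\ge1$ define

$$
E_u=\big\{|S_{t_u}|>\sqrt{t_u/\varepsilon}\big\},\qquad
\xi_u=\begin{cases}\gamma&\text{on }E_u,\\(-1)^u\gamma\operatorname{sign}S_{t_u}&\text{otherwise.}\end{cases}
$$

We use the level rule

$$
x_n=\begin{cases}0&n<t_1,\\ \gamma+u(h+2\zeta)+\xi_u&t_u\le n<t_{u+1},\ 1\le u\le H,\\ 1&n\ge t_{H+1}.\end{cases}
$$

These levels lie in $[0,1]$, because $|\xi_u|=\gamma$ and $H(h+2\zeta)\le(1-6\gamma)(1+4\gamma)\le1-2\gamma$. They are eventually equal to 1, so (2) holds in every $\mathcal T_\mu$.

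The signs in $\xi_u$ alternate so that a value of $\mu$ that hurts one stage helps the next. From the stage after that onwards, the event $E_u$ detects this value.

*The alternative environments.* Let $\sigma_u(\mu)=(-1)^u\gamma\,\phi_{t_u}(\mu)$. For each $1\le s\le H$, Lemma 3 provides $\mu_s$ with

$$
\sigma_s(\mu_s)=-h,\qquad h/\gamma\le\sqrt{t_s}\,|\mu_s|\le3h/\gamma .
$$

In particular, $|\mu_s|\le3h/(\gamma\sqrt\Lambda)=O(\varepsilon^2)$, so $\mathcal T_{\mu_s}$ is defined. The choice of $\Lambda$ gives

$$
\sqrt{t_u}\,|\mu_s|\ \begin{cases}=O(\varepsilon^2)&u<s,\\ \le\gamma/\sqrt K&u\le s+1,\\ \ge\Lambda h/\gamma\ge2/\sqrt\varepsilon&u\ge s+2.\end{cases} \tag{5}
$$

*Monotonicity.* Write $\bar\xi_u$ for the mean of $\xi_u$ in $\mathcal T_\mu$. Since $2\gamma\le1$, the definition of $\xi_u$ implies

$$
\sigma_u(\mu)\le\bar\xi_u\le\sigma_u(\mu)+\Pr(E_u),\qquad\gamma-\Pr(E_u^c)\le\bar\xi_u\le\gamma .
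$$

If $\sqrt{t_u}|\mu|\le1$, Hoeffding's inequality gives $\Pr(E_u)\le2e^{-1/(8\varepsilon)}\le\zeta/2$. If $\sqrt{t_u}|\mu|\ge2/\sqrt\varepsilon$, it gives the same bound on $\Pr(E_u^c)$.

For $\mu=0$, it follows that $0\le\bar\xi_u\le\zeta$ for all $u$. For $\mu=\mu_s$, Lemma 3 and (5) give four estimates:

- For $u<s$, we have $|\bar\xi_u|\le O(\varepsilon^2)+\zeta/2\le\zeta$.
- For $u=s$, we have $-h\le\bar\xi_s\le-h+\zeta$.
- For $u=s+1$, we have $\bar\xi_{s+1}\ge\sigma_{s+1}(\mu_s)\ge0$, by the alternation of signs.
- For $u\ge s+2$, we have $\bar\xi_u\ge\gamma-\zeta\ge\bar\xi_{u-1}-\zeta$.

In all cases, $\bar\xi_u-\bar\xi_{u-1}\ge-(h+2\zeta)$ for $u\ge2$. Thus $\mathbb E[x_n]$ is non-decreasing. By Lemma 1, condition (1) holds in $\mathcal T_0$ and in each $\mathcal T_{\mu_s}$, and $\Gamma\le W$.

*The gap.* We have $t_1\le\varepsilon^{-2}$ and $t_{H+1}\ge\varepsilon^{-(2-\gamma)(1-6\gamma)/\varepsilon}>\varepsilon^{-(2-13\gamma)/\varepsilon}$. Each $n$ in the stated range therefore satisfies $t_s\le n<t_{s+1}$ for some $1\le s\le H$. By (4) and (5), the total variation distance between $\mathcal T_0^{\otimes n}$ and $\mathcal T_{\mu_s}^{\otimes n}$ is at most $\gamma$.

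The mean of $x_n$ is larger in $\mathcal T_0$ than in $\mathcal T_{\mu_s}$ by at least $h-\zeta=\varepsilon+\zeta$. By Lemma 1 and (4), the marginal transfer reward is larger by at least

$$
(\varepsilon+\zeta)W(\mathcal Q)-|\mu_s|/2\ \ge\ \varepsilon W(\mathcal Q)+\gamma\varepsilon^{3/2}-O(\varepsilon^2)\ \ge\ \varepsilon W(\mathcal Q)
$$

whenever $W(\mathcal Q)\ge\sqrt\varepsilon$. Lemma 2 completes the proof. ∎

The rule in Theorem 2 depends on $\varepsilon$, and we verified its monotonicity only in selected environments. The second main result uses one rule for all $n$, and this rule is monotone in every simple environment. For $0\le\nu\le1/2$, let $\mathcal U_\nu$ give probabilities $\frac12$, $\nu$ and $\frac12-\nu$ to $T^\star$, $T^1$ and $T^0$.

**Theorem 3.** *Let $(\varepsilon_n)_{n\ge16}$ be positive and non-increasing, with $\sum_n\varepsilon_n/(n\ln\ln n)<\infty$. There is a rule with floor $b$ such that:*

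1. *conditions (1) and (2) hold in every simple environment;*
2. *in $\mathcal U_0$, we have $c_n=0$ for all $n$;*
3. *in $\mathcal U_0$, for every valid certificate and every $\mathcal Q$, we have $g_n(\mathcal Q)\ge\varepsilon_nW(\mathcal Q)$ for all sufficiently large $n$.*

*Proof. The scales.* Take a large integer $t_0$, and define

$$
t_{s+1}=t_s\big\lceil(\ln t_s)^{1/3}\big\rceil,\qquad h_s=3\varepsilon_{t_s}+(\ln t_s)^{-2},\qquad q_s=1-\sqrt{h_s}.
$$

Then $t_{s+1}\ge3t_s$, and $h_s$ is non-increasing. For $s\ge1$,

$$
\sum_{n=t_{s-1}}^{t_s-1}\frac{\varepsilon_n}{n\ln\ln n}\ge\varepsilon_{t_s}\frac{\ln\ln t_{s-1}}{3\ln\ln t_s}\ge\frac{\varepsilon_{t_s}}4 .
$$

Also $\ln t_s\ge s+\ln t_0$. We may therefore choose $t_0$ so that $\sum_{s\ge1}h_s\le1/4$.

Since $\varepsilon_n$ is non-increasing, $\varepsilon_t\ln(t/16)/\ln\ln t$ is at most the sum of the series. Hence $h_s=O(\ln\ln t_s/\ln t_s)$, and

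$$
\sqrt{h_s}\;t_{s+1}/t_s\to0. \tag{6}
$$

*The rule.* Say that task $i$ raises an *alarm* if $a_{i2}\ne1$ and $r_{i2}=1$. Alarms are i.i.d., with a probability $p$ that depends on the environment. Let $\tau$ be the first task with an alarm. For $s\ge1$, put

$$
\psi_s=q_s^2\,\mathbb I\{\tau>t_s\}-2q_s\,\mathbb I\{\tau>2t_s\}+\mathbb I\{\tau>3t_s\}.
$$

This variable can be negative. However, with $y_s=(1-p)^{t_s}$, its mean is

$$
\mathbb E[\psi_s]=y_s(y_s-q_s)^2\ge0. \tag{7}
$$

Define

$$
x_n^\circ=\frac13\Big(1+\sum_{s\ge1:\,3t_s\le n}\psi_s\Big),\qquad
x_n=\begin{cases}x_n^\circ&n<3\tau^2,\\1&n\ge3\tau^2.\end{cases}
$$

We have $\psi_s=h_s$ if $\tau>3t_s$, and $\psi_s=0$ if $\tau\le t_s$. At most one $s$ falls in neither case, and for it $|\psi_s|\le1$. Thus $x_n^\circ$ and $x_n$ lie in $[0,1]$. Both are functions of $D_1,\dots,D_n$.

*Claims 1 and 2.* By (7), $\mathbb E[x_n^\circ]$ is non-decreasing. On every path, $x_n^\circ$ is constant for $n\ge3\tau$, so $x_n-x_n^\circ$ is non-decreasing. Hence $\mathbb E[x_n]$ is non-decreasing. If $p>0$, then $x_n\to1$ almost surely. If $p=0$, then $x_n$ is deterministic and converges. Lemma 1 gives claim 1. In $\mathcal U_0$ we have $p=0$, so every $\Delta_i$ vanishes, which is claim 2.

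*Claim 3.* Assume that $W(\mathcal Q)>0$, and let $3t_s\le n<3t_{s+1}$. In $\mathcal U_\nu$, the alarm probability is $p=(1-1/K)\nu$. Choose $\nu$ so that $y_s=q_s$. Then

$$
\nu\le2p\le\frac{2\ln(1/q_s)}{t_s}\le\frac{4\sqrt{h_s}}{t_s}.
$$

By (6), $\mathrm{TV}(\mathcal U_0^{\otimes n},\mathcal U_\nu^{\otimes n})\le n\nu\to0$ as $n\to\infty$.

In $\mathcal U_\nu$, we have $\mathbb E[\psi_s]=0$. For $u<s$, we have $q_u\le q_s=y_s\le y_u\le1$, so $\mathbb E[\psi_u]\le h_u$ by (7). Moreover, $\mathbb E[x_n-x_n^\circ]\le\Pr(\tau\le\sqrt n)\le\sqrt n\,\nu$. In $\mathcal U_0$, we have $\psi_u=h_u$ for all $u$ and $x_n=x_n^\circ$.

By Lemma 1, once $n\nu\le1$, the marginal transfer reward in $\mathcal U_0$ exceeds that in $\mathcal U_\nu$ by at least

$$
W(\mathcal Q)\Big(\frac{h_s}3-\sqrt n\,\nu\Big)-\nu\ \ge\ \varepsilon_nW(\mathcal Q)+\frac{W(\mathcal Q)}{3(\ln n)^2}-\frac2{\sqrt n}.
$$

For large $n$, this is at least $\varepsilon_nW(\mathcal Q)$. By Lemma 2, the gap is this large with probability at least $1-\delta-o(1)>1/2$. ∎

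For general base learners, longer tasks do not help. If $A(D,P)$ is replaced by $A(D^{:1},P)$, Lemma 1 holds without the factor $(1-1/K)^{j-1}$ in $W_j$. Both theorems then hold with a value of $W(\mathcal Q)$ that stays bounded away from zero as $m$ grows. Their thresholds on $\varepsilon$ and $n$ can be chosen independently of $m$. So no certificate as general as Theorem 1 has a gap of order $n^{-1/2}+m^{-1/2}$.

## 4 An Algorithm That Attains the Limits

In this section, the base learner and the environment are arbitrary, and the rule has floor $b>0$. Under (1), it is enough to certify $\mathcal R_k$ for some $k\le n$. When $k$ is much smaller than $n$, one long run can be turned into many independent runs of length $k$. We do this with the rejection-sampling replay method of [7, 10], applied to whole tasks.

### 4.1 The Replay Certificate

Put $\beta=b^m$ and $n'=\lfloor n/2\rfloor$. For a policy $\pi$ and a data set $D=((a_j,r_j))_{j=1}^m$, let

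$$
w_\pi(D)=\prod_{j=1}^mK\,\pi(a_j\mid D^{:j-1})\le K^m .
$$

This is the density of the law of $(T,D)$ under $\pi$ with respect to its law under the uniform policy.

**Algorithm 1 (Replay certificate with parameter $1\le k\le n$).**

1. Start a copy of $B$ with a fresh seed and an empty history.
2. For $i=1,\dots,n'$, let $\tilde\pi$ be the policy that the copy would use next. Append $D_i$ to the copy's history with probability $\beta\,w_{\tilde\pi}(D_i)/w_{\pi_i}(D_i)$, which is at most 1. Whenever the history reaches $k$ data sets, record the copy's next policy and start a new copy with a fresh seed.
3. Let $\tilde\pi_1,\dots,\tilde\pi_J$ be the recorded policies. For $n'<i\le2n'$, form the per-decision importance-weighted estimate [14]

$$
X_i(P)=\frac1{Jm}\sum_{l=1}^J\sum_{j=1}^m\Bigg(\prod_{v<j}\frac{\tilde\pi_l(a_{iv}\mid D_i^{:v-1})}{\pi_i(a_{iv}\mid D_i^{:v-1})}\Bigg)\frac{A(D_i^{:j-1},P)(a_{ij})}{\pi_i(a_{ij}\mid D_i^{:j-1})}\,r_{ij}.
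$$

4. Return $L_n(\mathcal Q)=\max\big\{0,\ \frac1{n'}\sum_{i=n'+1}^{2n'}\mathbb E_{P\sim\mathcal Q}X_i(P)-\mathrm{pen}(\mathcal Q)\big\}$, where

$$
\mathrm{pen}(\mathcal Q)=\hat c_n+\frac{D_{\rm KL}(\mathcal Q\|\mathcal P)+1+\ln(3/\delta)}{\sqrt{\beta n'}},\qquad
\hat c_n=\frac{\sqrt{K^m}+\sqrt{2\ln(3/\delta)}}{2\sqrt J}.
$$

If $J=0$ or $\beta n'<1$, we set $\mathrm{pen}=\infty$ and $L_n=0$. The observable term $\hat c_n$ takes the place of $c_n$. Like $c_n$, it does not depend on $\mathcal Q$.

Let $U$ be the law of a data set collected on a fresh task by the uniform policy. Let $V(\pi,P)$ be the expectation of $\frac1m\sum_jR_T(A(D^{:j-1},P))$ when a fresh task is played with $\pi$. Then $\mathcal R_k(P)=\mathbb E[V(\pi_{k+1},P)]$. Put $\bar V(P)=\frac1J\sum_lV(\tilde\pi_l,P)$.

**Lemma 4.** *The number of appended data sets is $\mathrm{Binomial}(n',\beta)$. Conditionally on any value $J\ge1$, with probability at least $1-\delta/3$,*

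$$
\sup_P|\bar V(P)-\mathcal R_k(P)|\le\hat c_n .
$$

*Proof.* Condition on the seeds and on everything before task $i$, including the earlier replay decisions. Then $D_i$ has law $w_{\pi_i}U$. For any measurable set $G$,

$$
\Pr(D_i\text{ is appended and }D_i\in G\mid\text{past})=\beta\int_Gw_{\tilde\pi}\,dU .
$$

The replay therefore has the same law as the following process: toss independent coins with success probability $\beta$, and at each success let the copy play a fresh task. This proves the first claim. It also shows that, given $J$, the recorded policies are i.i.d. copies of $\pi_{k+1}$.

Let $v_P(D)\in[0,1]$ be the conditional expectation of $\frac1m\sum_jR_T(A(D^{:j-1},P))$ given $D$, under the uniform policy. Then $V(\pi,P)=\int v_Pw_\pi\,dU$. Each $w_\pi$ integrates to 1, so

$$
\sup_P|\bar V(P)-\mathcal R_k(P)|\le Y:=\frac12\int\Big|\frac1J\sum_{l=1}^Jw_{\tilde\pi_l}-\mathbb E[w_{\pi_{k+1}}]\Big|\,dU .
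$$

Since $\int w_\pi^2\,dU\le K^m$, independence and the Cauchy–Schwarz inequality give $\mathbb E[Y\mid J]\le\frac12\sqrt{K^m/J}$. Changing one recorded policy changes $Y$ by at most $1/J$. By McDiarmid's inequality [3], $Y$ exceeds its conditional mean by more than $\sqrt{\ln(3/\delta)/(2J)}$ with probability at most $\delta/3$. ∎

**Theorem 4.** *With probability at least $1-\delta$, Algorithm 1 satisfies*

$$
\mathcal R_k(\mathcal Q)-2\,\mathrm{pen}(\mathcal Q)\le L_n(\mathcal Q)\le\mathcal R_k(\mathcal Q)\qquad\text{for all }\mathcal Q.
$$

*In particular, it is valid in every environment where (1) holds.*

*Proof.* The claim is trivial if $J=0$ or $\beta n'<1$. Otherwise, condition on the seeds, the first $n'$ tasks and the replay.

In the $j$th term of $X_i(P)$, the last ratio times $r_{ij}$ has mean $R_{T_i}(A(D_i^{:j-1},P))$, given $T_i$ and everything before round $j$. The preceding product changes the law of $(T_i,D_i^{:j-1})$ to its law under $\tilde\pi_l$. Hence, given the earlier tasks, $X_i(P)$ has mean $\bar V(P)\in[0,1]$. It lies in $[0,1/\beta]$, so its conditional variance is at most $1/\beta$.

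Let $\lambda=\sqrt{\beta/n'}\le\beta$. We apply $e^z\le1+z+z^2$ for $|z|\le1$, one task at a time. For either choice of sign, this gives

$$
\mathbb E\exp\Big(\pm\lambda\sum_{i=n'+1}^{2n'}\big(X_i(P)-\bar V(P)\big)\Big)\le e^{n'\lambda^2/\beta}=e .
$$

Integrate over $P\sim\mathcal P$ and apply Markov's inequality at level $\delta/3$ for each sign. Then apply the change of measure inequality $\mathbb E_{\mathcal Q}[\varphi]\le D_{\rm KL}(\mathcal Q\|\mathcal P)+\ln\mathbb E_{\mathcal P}[e^\varphi]$ [5]. With probability at least $1-2\delta/3$, for all $\mathcal Q$,

$$
\Big|\mathbb E_{P\sim\mathcal Q}\Big[\frac1{n'}\sum_iX_i(P)-\bar V(P)\Big]\Big|\le\frac{D_{\rm KL}(\mathcal Q\|\mathcal P)+1+\ln(3/\delta)}{\sqrt{\beta n'}} .
$$

Combining this with Lemma 4 and $\mathcal R_k\ge0$ proves both inequalities. Under (1), we also have $\mathcal R_k\le\mathcal R_n$. ∎

### 4.2 Choosing the Replay Length

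For $n\ge16$, we run Algorithm 1 with

$$
k_n=\lceil n/\ell_n\rceil,\qquad\ell_n=(\ln n)^2(\ln\ln n)^4 .
$$

For $n<16$, we set $L_n=0$.

**Theorem 5.** *Suppose that (1) holds and that $D_{\rm KL}(\mathcal Q\|\mathcal P)<\infty$. Then this certificate satisfies $g_n(\mathcal Q)\to0$. Moreover, for all $N\ge16$,*

$$
\sum_{n=16}^N\frac{g_n(\mathcal Q)}n\le\Gamma(\mathcal Q)\big(2\ln\ln N+4\ln\ln\ln N\big)+C,\qquad
\sum_{n=16}^\infty\frac{g_n(\mathcal Q)}{n\ln\ln n}\le C,
$$

*where $C$ depends only on $K$, $m$, $b$, $\delta$ and $D_{\rm KL}(\mathcal Q\|\mathcal P)$.*

*Proof.* All constants and thresholds below depend only on the listed quantities. By Lemma 4 and the Chernoff bound, at least $\beta n'/2$ data sets are appended, except with probability $e^{-\beta n'/8}$. For large $n$, this implies $J\ge\beta\ell_n/24$. By Theorem 4, with probability at least $1-\delta-e^{-\beta n'/8}$, the gap is then at most

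$$
\mathcal R_n(\mathcal Q)-\mathcal R_{k_n}(\mathcal Q)+\frac{C'}{\ln n\,(\ln\ln n)^2}. \tag{8}
$$

This probability exceeds $1/2$ for large $n$, so (8) bounds $g_n(\mathcal Q)$. Since $g_n\le1$, it does so for all $n\ge16$ after enlarging $C'$. The bound tends to zero because $k_n\to\infty$ and $\mathcal R_n(\mathcal Q)$ converges. Its last term contributes only a constant to either sum.

Let $d_i=\mathcal R_i(\mathcal Q)-\mathcal R_{i-1}(\mathcal Q)$. These increments are non-negative and sum to $\Gamma(\mathcal Q)$. The increment $d_i$ occurs in $\mathcal R_n-\mathcal R_{k_n}$ only if $i\le n<i\ell_n$. Its total coefficient in the first sum is therefore at most

$$
\sum_{i\le n<i\ell_N}\frac1n\le1+\ln\ell_N=1+2\ln\ln N+4\ln\ln\ln N .
$$

This proves the first inequality.

For large $i$, every $n\ge i$ has $\ell_n\le\sqrt n$. Then $n<i\ell_n$ implies $n<i^2$, and hence $n<i\ell_{i^2}$. The coefficient of $d_i$ in the second sum is thus at most $(1+\ln\ell_{i^2})/\ln\ln i$, which tends to 2. Each of the remaining increments occurs for only finitely many $n$. The coefficients are therefore uniformly bounded, which proves the second inequality. ∎

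Combining Sections 3 and 4 gives the exact limits.

**Corollary 1.** *Fix $K,m\ge2$, $0<b<1/K$ and the base learner (3). Fix $\mathcal Q$ with $D_{\rm KL}(\mathcal Q\|\mathcal P)<\infty$ and $W=W(\mathcal Q)>0$.*

*(a) Let $B$ range over rules with floor $b$, let $L$ range over valid certificates for $B$, and let $\mathcal T$ range over environments in which (1), (2) and $\Gamma(\mathcal Q)\le W$ hold. As $N\to\infty$,*

$$
\sup_B\,\inf_L\,\sup_{\mathcal T}\ \frac1{\ln N}\sum_{n=16}^N\frac{g_n(\mathcal Q)}n=(2+o(1))\,W\,\frac{\ln\ln N}{\ln N}.
$$

*(b) Call a positive non-increasing sequence $(\varepsilon_n)$ unavoidable if, for some rule with floor $b$ and some environment satisfying (1) and (2), every valid certificate has $g_n(\mathcal Q)\ge\varepsilon_n$ for all large $n$. Then $(\varepsilon_n)$ is unavoidable if and only if*

$$
\sum_{n\ge16}\frac{\varepsilon_n}{n\ln\ln n}<\infty .
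$$

*Proof.* Theorem 5 gives the upper bound in (a). For the lower bound, fix $0<\gamma<\min\{1/20,1/2-\delta\}$ and define $\varepsilon$ by $N=\varepsilon^{-(2-13\gamma)/\varepsilon}$. Then $\varepsilon=(2-13\gamma+o(1))\ln\ln N/\ln N$. For large $N$, Theorem 2 gives $g_n(\mathcal Q)\ge\varepsilon W$ for all $\varepsilon^{-2}\le n\le N$. The sum of $1/n$ over this range is $(1-o(1))\ln N$. Letting $\gamma\to0$ proves (a).

In (b), necessity follows from Theorem 5. Sufficiency is Theorem 3 applied to $\varepsilon_n/W$. ∎

For instance, the replay certificate always has $\liminf_ng_n(\mathcal Q)\ln n=0$ under (1). In contrast, the gap $1/(\ln n\,(\ln\ln n)^a)$ is unavoidable for every $a>0$.

## 5 Examples

The positive result averages over $n$, reruns the rule and requires a floor. Three examples show why. All use the base learner (3).

**Example 1: there is no uniform rate at a given $n$.** Fix $n\ge K$ and $\gamma\in(0,1)$, and let $t$ be the largest odd integer with $t\le n$. Take $x_i=0$ for $i<n$, $x_n=\mathbb I\{S_t>0\}$, and $x_i=1$ for $i>n$. Both assumptions hold in every $\mathcal T_\mu$. Apply Lemmas 1–3 and (4) with $\mu=-\gamma/\sqrt{Kn}$. In $\mathcal T_0$, every valid certificate has gap at least $\gamma W(\mathcal Q)/(9\sqrt K)$ at this $n$, with probability at least $1-\delta-\gamma$.

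**Example 2: the certificate must know the rule.** The observable terms of Theorem 1 use only the data and the policies that were actually played. Suppose that a certificate of this kind is valid for all rules with floor $b$. We adapt the coin-flip example of [10].

In $\mathcal T_0$, let $B$ use $x_0=0$ and $x_i=1$ for $i\ge1$. Given $n\ge1$, let $B^\pm$ instead use $x_i=\mathbb I\{Z_1=\pm1\}$ for $1\le i\le n$. All three rules satisfy (1) and (2). The value of $\mathcal R_n(\mathcal Q)$ under $B^\pm$ is smaller than under $B$ by $W(\mathcal Q)/2$. On the event $Z_1=\pm1$, the certificate has the same input under $B$ as under $B^\pm$. Under $B$, its gap is therefore at least $W(\mathcal Q)/2$ with probability at least $1-2\delta$, for every $n$.

**Example 3: the floor is needed.** Let $K,m\ge3$ and $0\le b<1/K$. The appendix constructs a rule with floor $b$ and an environment that satisfy (1) and (2). For every $n>4K^{m-1}$, every valid certificate has gap at least $W(\mathcal Q)/4$ with probability at least

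$$
\tfrac12-\delta-nm\,b^{m-1}.
$$

For small $b$, a constant gap thus persists until $n$ is of order $b^{-(m-1)}/m$. This is close to the factor $b^{-m}$ in Algorithm 1. For $b=0$, which the clipping bound of [8] allows, no valid certificate has a gap that tends to zero in probability.

## 6 Related Work

PAC-Bayesian bounds for lifelong supervised learning were given in [1, 13]. There the data sets are independent, so no term like $c_n$ arises. PAC-Bayesian inequalities for martingales and online learning [9, 16] allow dependent data, but they control expectations conditional on the observed past. The proof of Theorem 4 uses their standard exponential-moment argument. The marginal transfer reward, its two assumptions and the question of replacing $c_n$ come from [8].

The closest impossibility results concern the evaluation of a learning algorithm from limited data. Li et al. [10] show that a single run of a bandit algorithm need not concentrate around its expected reward. Luo and Barber [11] prove that black-box tests of an algorithm's risk at training size $n$ have little power unless many times $n$ observations are available. They also show that stability does not remove this difficulty, outside a high-stability regime. Both results concern one sample size and do not use monotonicity. Theorems 2 and 3 allow complete knowledge of the algorithm and hold across whole ranges of sample sizes. Averaging over repeated shorter runs, as Algorithm 1 does, is proposed in both [10] and [11].

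Monotone learning curves have been studied as a design goal in supervised learning [4] and as a property of Bayesian bandit algorithms [12]. Logarithmic rates obtained by averaging over scales occur in selective prediction [6, 15], and the summation in Theorem 5 is similar in spirit. To our knowledge, neither the rate nor the series criterion of Corollary 1 has appeared before. Sharma and Suggala [18] bound the number of offline tasks needed to tune a bandit algorithm. Their target is the performance of fixed hyperparameters and involves no average over training histories.

## 7 Conclusion

We have determined how far the bounds of [8] can be improved if they are to be computable. For rules with a floor, the term $c_n$ can be replaced, the second assumption can be dropped, and the gap tends to zero at a fixed task length. The best worst-case rate on logarithmic average is $(2+o(1))\ln\ln N/\ln N$ times the total improvement. No choice of reward estimator or complexity penalty can do better.

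Our results have two limitations. First, the hard rules are built for the purpose. They limit bounds that cover all rules satisfying the assumptions, as those of [8] do, but they do not exclude faster rates for the particular algorithms PAC-Bayes VI and PAC-Bayes MCMC. Second, the replay certificate has constants that are exponential in $m$, so it is not practical for long tasks. A practical bound will need either a quantitative property of the rule or a target that conditions on the observed history.

## A Additional Proofs

### A.1 Proof of Lemma 3

The function $\phi_t$ is a polynomial, and it is odd by symmetry. Write $t=2r+1$. Differentiating the binomial tail gives

$$
\phi_t'(\mu)=t\binom{2r}r4^{-r}(1-\mu^2)^r .
$$

The central binomial coefficient satisfies $(2t)^{-1/2}\le\binom{2r}r4^{-r}\le t^{-1/2}$. Hence $0<\phi_t'\le\sqrt t$ on $(-1,1)$. If $t\mu^2\le1$, then $(1-\mu^2)^r\ge1-r/t\ge1/2$, so $\phi_t'(\mu)\ge\sqrt{t/8}\ge\sqrt t/3$. Integrating from 0 proves both bounds. ∎

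### A.2 Construction for Example 3

*The environments.* We hide information in flat tasks using polynomial secret sharing [17]. Take a prime $q\ge m^2$ and an injection $\iota:\mathbb F_q^2\to(0,1/2)$. A polynomial $p$ over $\mathbb F_q$ defines a flat task as follows. Action 2 draws a uniform $z\in\mathbb F_q$ and pays $\frac12\pm\iota(z,p(z))$ with a fair random sign. Every other action pays $1/2$.

In a type I task, $p$ is uniform among polynomials of degree less than $m-2$. In a type II task, $p$ is uniform among monic polynomials of degree $m-2$. For both types, the values of $p$ at any $m-2$ distinct points are independent and uniform. So at most $m-2$ plays of action 2 have the same law under both types.

Let $\mathcal V_\nu$ give probabilities $\frac12$, $\frac12-\nu$ and $\nu$ to $T^\star$, type I and type II. These environments are simple, and $f(\mathcal V_\nu)=1/4$ for all $\nu$.

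*The rule.* Set $x_0=0$. The first reward reveals whether $T_1=T^\star$.

- If $T_1=T^\star$, use level 1 from then on. In every round, lower the probability of action 2 to $b$ and give the excess to action 3.
- Otherwise, use level 0 until some task $i\ge2$ raises an alarm, and level 1 afterwards. Here an alarm means that rounds $2,\dots,m$ reveal $m-1$ points $(z,p(z))$ that lie on no polynomial of degree less than $m-2$.

Only type II tasks raise alarms. In the second branch, a type II task does so with probability at least $K^{1-m}/2$, since $m-1$ uniform points are distinct with probability at least $1/2$. For $\nu>0$, the levels are therefore non-decreasing and converge to 1 almost surely. By Lemma 1, conditions (1) and (2) hold.

*The gap.* The true environment is $\mathcal V_{1/2}$. Let $n>4K^{m-1}$ and $\nu=1/(10n)$. In $\mathcal V_{1/2}$, we have $\mathbb E[x_n]\ge\frac12+\frac12(1-e^{-1})$. In $\mathcal V_\nu$, we have $\mathbb E[x_n]\le\frac12+\frac1{20}$. The marginal transfer reward $\mathcal R'_n$ in $\mathcal V_\nu$ is thus smaller than $\mathcal R_n$ by at least $W(\mathcal Q)/4$.

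In $\mathcal V_\nu$, the event that $T_1=T^\star$ and $L_n(\mathcal Q)\le\mathcal R_n'(\mathcal Q)$ for all $\mathcal Q$ has probability at least $\frac12-\delta$. Given $T_1=T^\star$, the data in the two environments can be coupled to agree unless some later task contains at least $m-1$ plays of action 2. This has probability at most $nm\,b^{m-1}$. The same event therefore has probability at least $\frac12-\delta-nm\,b^{m-1}$ in $\mathcal V_{1/2}$. ∎
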